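\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{{\rm Sol(VP)}}
\newcommand{\Solw}{{\rm Sol}^w{\rm (VP)}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\claim}[2]{\medskip\noindent{\sc Claim #1.} \textit{#2}\par\smallskip}

\begin{document}
\title{\bf Exact Converses of the Arrow--Barankin--Blackwell Theorem for Convex Piecewise Linear Problems with Two Variables or Two Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficient solution set of a convex piecewise linear vector optimization problem is a finite union of generalized polyhedral convex sets and is connected by line segments. We ask which sets actually occur. For two variables and an unrestricted finite number of criteria, a nonempty set occurs if and only if it is a connected finite union of polyhedra and every point outside it is the apex of an infinite open sector, of one fixed angle, that misses it. For two criteria on a locally convex Hausdorff space, the nonempty sets that occur are the unions of chains of generalized polyhedra whose junctions are cut by hyperplanes, subject to a parallelism condition and a condition at infinity. It follows that, for any finite number of criteria, two efficient solutions can be joined by an efficient broken line which a hyperplane cuts in two at each inner vertex. Every such broken line is itself a solution set. When the dimension is part of the input, recognizing solution sets is NP-hard for every fixed number $q\ge3$ of criteria.
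\end{abstract}

\section{Introduction}
Let $X$ be a locally convex Hausdorff topological vector space. A \textit{generalized polyhedral convex set} (gpcs) in $X$ is a set cut out of a closed affine subspace by finitely many closed half-spaces. When that subspace is $X$, we speak of a \textit{polyhedron}. A mapping on $X$ is \textit{piecewise linear} if $X$ is covered by finitely many polyhedra, on each of which the mapping agrees with a continuous affine one.

For a gpcs $D\subset X$ and a piecewise linear mapping $f=(f_1,\dots,f_q):X\to\R^q$, consider the problem with $q$ criteria
\[
{\rm (VP)}\qquad\quad {\rm Min}\,\{f(x)\mid x\in D\}.
\]
A point $x\in D$ is \textit{efficient} if no $y\in D$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is \textit{weakly efficient} if no $y\in D$ satisfies $f_i(y)<f_i(x)$ for all $i$. These points form the sets $\Sol\subset\Solw$. Throughout, a \textit{convex problem} is a problem (VP) in which every $f_i$ is convex on $D$. A problem ordered by a polyhedral cone $\{y\mid\langle y_i^*,y\rangle\le0,\ i=1,\dots,q\}$ in a second locally convex space takes this form with $f_i=-\langle y_i^*,f\rangle$; see \cite[Section~2]{Luan}.

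For linear problems in finite dimensions, the theorem of Arrow, Barankin and Blackwell \cite{ABB} says that the solution sets are connected finite unions of polyhedra. Zheng and Yang \cite{ZY08} and Yang and Yen \cite{YY} extended it to convex piecewise linear problems on normed spaces. Luan \cite{Luan} proved it in the setting above: both solution sets of a convex problem are finite unions of gpcs and are connected by line segments. Piecewise linear constraints were treated later in \cite{ZY21}.

More is known about the topology of such sets. Peleg \cite{Peleg} and Luc \cite{Luc} proved contractibility theorems for the efficient points of convex sets. Hamada et al.\ \cite{Hamada} showed that the solution set of a smooth strongly convex problem is a curved simplex under a rank condition. Hieu \cite{Hieu} recently obtained connectedness for convex polynomial problems without boundedness. Ward \cite{Ward} and Rodr\'iguez-Ch\'ia and Puerto \cite{RP} described solution sets, notably planar ones, through those of subproblems.

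All these results start from a problem and derive properties of its solution set. The properties do not characterize the solution sets: a broken line with three segments may fail to be one (Example~\ref{ex}). Our aim is to prove converses, in which a given set is realized exactly and not only up to homeomorphism. We know of no earlier characterization of this kind for convex piecewise linear problems. We obtain the following results.

\begin{itemize}
\item For $X=\R^2$ and unrestricted $q$, the nonempty solution sets are exactly the connected finite unions of polyhedra that have a uniform exterior cone property (Theorem~\ref{thm:plane}). The sets may be unbounded.
\item For $q=2$ and arbitrary $X$, the nonempty efficient solution sets are exactly the unions of \textit{separated chains} (Theorem~\ref{thm:two}). For every $q$, this yields a best possible form of connectedness by line segments (Theorem~\ref{thm:lines}).
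\item For every $q\ge3$, recognizing solution sets in spaces of unrestricted finite dimension is NP-hard (Theorem~\ref{thm:hard}). Unless ${\rm P}={\rm NP}$, no criterion that can be tested in polynomial time covers the general case.
\end{itemize}

Section 2 collects the preliminaries. Sections 3, 4 and 5 treat the three cases in turn.

\section{Preliminaries}
A set is \textit{generated} by points $u_1,\dots,u_k$ and nonzero directions $v_1,\dots,v_l$ if it equals $\conv\{u_i\}+{\rm cone}\{v_j\}$. For a generator $y$, put $\hat y=(y,1)$ if $y$ is a point and $\hat y=(y,0)$ if $y$ is a direction. The value of an affine function at a direction means its slope along that direction.

\begin{lemma}\label{lem:rep}{\rm (See \cite[Theorem~2.7]{LY})}
A nonempty subset of $X$ is a gpcs if and only if it is the sum of a finitely generated set and a closed linear subspace.
\end{lemma}

\begin{lemma}\label{lem:luan}{\rm (See \cite[Section~3]{Luan})}
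For a convex problem, $f(D)+\R^q_+$ is a polyhedron. The sets $\Sol$ and $\Solw$ are finite unions of gpcs, and any two points of either set are joined by a broken line in that set.
\end{lemma}

Scalarization on the polyhedron $f(D)+\R^q_+$ (see \cite{Isermann}) shows that $x\in\Sol$ if and only if $x$ minimizes $\langle\lambda,f\rangle$ on $D$ for some $\lambda$ with positive components. Likewise, $x\in\Solw$ if and only if this holds for some $\lambda\in\R^q_+\setminus\{0\}$.

\begin{lemma}\label{lem:red}
{\rm (a)} If $D\ne\emptyset$, there are a closed subspace $X_0$ and a finite-dimensional subspace $X_1$ such that $X_0\cap X_1=\{0\}$, $D=X_0+(D\cap X_1)$, and $f$ is invariant under translations from $X_0$.

{\rm (b)} For any closed subspace $X_0$ and finite-dimensional subspace $X_1$ with $X_0\cap X_1=\{0\}$, there is a continuous linear projection $\Pi$ of $X$ onto $X_1$ that vanishes on $X_0$.
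\end{lemma}
\begin{proof}
(a) Inside the subspace given by Lemma~\ref{lem:rep}, let $X_0$ be the common kernel of the finitely many functionals that describe $f$ and its pieces. Then $D+X_0=D$, and $X_0$ has finite codimension in the span of $D$. Let $X_1$ be a complement. For (b), apply the Hahn--Banach theorem in $X/X_0$.
\end{proof}

If a convex problem with data $(f,D_1)$ on $X_1$ has solution set $S_1$, then the convex problem with data $(f\circ\Pi,X_0+D_1)$ has solution set $X_0+S_1$. This allows us to work in finite dimensions. There, the criteria of convex problems are exactly the functions that agree on $D$ with a maximum of finitely many affine functions. We call such functions \textit{polyhedral}.

We shall construct polyhedral functions as follows. Let $D\subset\R^n$ be generated by a finite list of generators $y$ with real costs $c_y$. The \textit{envelope} of these costs is
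\begin{equation}\label{env}
g(x)=\min\Big\{\sum_y\mu_yc_y\ \Big|\ (x,1)=\sum_y\mu_y\hat y,\ \mu_y\ge0\Big\}\qquad(x\in D).
\end{equation}
Suppose that an affine function $h$ satisfies $h(y)\le c_y$ for all $y$. Then $g$ is finite and polyhedral \cite[Corollary~19.1.2]{Rock}, and $g\ge h$. Moreover, $g=h$ exactly on the set generated by those $y$ for which $h(y)=c_y$.

\section{Solution Sets in the Planar Case}
For $r\ne0$ and $0<\alpha<\pi/2$, let $C(r,\alpha)$ be the open cone of nonzero vectors that make an angle less than $\alpha$ with $r$.

\begin{definition}
Let $S\subset\R^n$. A point $x\notin S$ is \textit{$\alpha$-visible} if $x+C(r,\alpha)$ misses $S$ for some $r$. The set $S$ has the \textit{exterior cone property} if there is $\alpha>0$ such that every point outside $S$ is $\alpha$-visible.
\end{definition}

This is a uniform version of the external visibility of polygons, a notion from computational geometry \cite{TA}.

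\begin{theorem}\label{thm:plane}
For a nonempty set $S\subset\R^2$, the following are equivalent:
\begin{description}
\item{\rm (a)} $S=\Sol$ for some convex problem on $\R^2$;
\item{\rm (b)} $S=\Solw$ for some convex problem on $\R^2$;
\item{\rm (c)} $S$ is a connected finite union of polyhedra and has the exterior cone property.
\end{description}
If {\rm (c)} holds and $S$ is a union of $m$ polyhedra, then $S=\Sol=\Solw$ for a convex problem with $3m$ criteria.
\end{theorem}

The proof rests on the next lemma. From any convex part of $S$ it grows a convex function for which all directions of sufficiently steep descent lead to $S$. A direction that stays well clear of $S$ is then an ascent direction for all these functions at once.

\begin{lemma}\label{lem:key}
Let $S\subset\R^2$ be a connected finite union of polyhedra, not contained in a line, and let $D$ be its closed convex hull. Let $T\subset S$ be a nonempty polyhedron and $0<\varepsilon<\pi/4$. There is a polyhedral function $g\ge0$ on $D$, with zero set $T$, which has the following property. For all $x\in{\rm int}\,D\setminus S$ outside finitely many lines, the gradient $\nabla g(x)$ exists and is nonzero, and every ray from $x$ with direction in $C(-\nabla g(x),\frac\pi2-2\varepsilon)$ meets $S$.
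\end{lemma}

\begin{proof}
Choose generators of $T$ and give them rank $0$. Choose also generators of the polyhedra that form $S$. Any two points of $S$ are joined by a broken line in $S$. Hence there are segments and rays $\sigma_1,\dots,\sigma_l\subset S$ with two properties. Each $\sigma_j$ starts at a generating point of $T$ or at the end of an earlier segment. Their ends and the directions of the rays, together with the generators of $T$, include all the chosen generators.

We treat $\sigma_1,\dots,\sigma_l$ in turn. Let $Z_j$ be the finite set of generating points that have received a rank before $\sigma_j$ is treated. Divide $\sigma_j$ into finitely many consecutive \textit{steps}, each of which is seen under an angle less than $\varepsilon$ from every point of $Z_j$ off the line of $\sigma_j$. Give the next ranks to the ends of these steps, in order. If the last step is a ray, its end is understood to be its direction.

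We obtain generators $y_1,\dots,y_N$, where $y_k$ has rank $k$ and is the end of a step $s_k\subset S$. Let $K_k$ be generated by all generators of rank at most $k$. Then $K_0=T$, $K_N=D$, and $s_k$ starts at a generating point of $K_{k-1}$. For $p\in s_k$, let $K_{k-1}(p)$ be generated by $p$ and the generators of $K_{k-1}$. Call a convex set $K$ \textit{opaque} if every line that meets $K$ also meets $K\cap S$.

\claim{1}{The sets $K_k$ and $K_{k-1}(p)$ are opaque.}
This is clear for $K_0$. Suppose that $K_{k-1}$ is opaque. Let $K$ be $K_k$ or $K_{k-1}(p)$, and let $s$ be, respectively, $s_k$ or its initial part up to $p$. A line $\{h=0\}$ that misses $K\cap S$ misses both $s$ and $K_{k-1}$. The union of these two sets is connected, so we may assume $h>0$ on it. Then $h$ is positive at the generating points of $K$ and nonnegative at its generating directions. So the line misses $K$.

\medskip
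Give cost $0$ to the generators of rank $0$ and cost $M^k$ to $y_k$. Let $g$ be the envelope \eqref{env}. It is nonnegative and its zero set is $T$. Take $x\in{\rm int}\,D\setminus S$ such that $(x,1)$ is not in the span of two vectors $\hat y$. This condition excludes finitely many lines.

The linear program \eqref{env} has an optimal basis $B$ of three generators, all with positive coefficients. Let $h_{B,M}$ be the affine function that equals the cost on $B$. By duality, $h_{B,M}$ is at most the cost at every generator, and $g=h_{B,M}$ near $x$. Since $x\notin T$, the largest rank $k$ in $B$ is positive. Write $B=\{z,z',y_k\}$, and define the affine function $h_B$ by
\[
h_B(z)=h_B(z')=0,\qquad h_B(y_k)=1.
\]

\claim{2}{If $M$ is large, then for every basis $B$ arising in this way, $h_B\le0$ on $K_{k-1}$, and $\nabla h_{B,M}$ and $\nabla h_B$ are nonzero and make an angle less than $\varepsilon$.}
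There are finitely many bases, and $M^{-k}h_{B,M}\to h_B$ as $M\to\infty$. If $h_B(y)>0$ for a generator $y$ of rank less than $k$, then $h_{B,M}(y)$ exceeds the cost of $y$ for all large $M$. Such a basis does not arise. For the remaining bases, $h_B$ is nonconstant, because $h_B\le0$ on $T$ and $h_B(y_k)=1$. The claim follows, and we fix such an $M$.

\claim{3}{Every ray from $x$ with direction $v\in C(-\nabla h_B,\frac\pi2-\varepsilon)$ meets $S$.}
Put $h=h_B$ and note that $h(x)>0$. The step $s_k$ starts in $\{h\le0\}$ and $h(y_k)=1$. So $s_k$ contains exactly one point $p$ with $h(p)=0$. On the line $\{h=0\}$, the set generated by $z,z'$ is covered by the sets generated by $z,p$ and by $z',p$. After exchanging $z$ and $z'$ if necessary, $x$ lies in the set $\Delta$ generated by $z,p,y_k$. As $x$ is off the line of $s_k$, we have $z\ne p$. Thus $\Delta$ is a triangle, possibly with vertices at infinity.

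The base of $\Delta$ is generated by $z,p$, and a second side is contained in $s_k$. The third side is generated by $z,y_k$ and is absent if both are directions. Its outer normal makes an angle less than $\varepsilon$ with $\nabla h$. Indeed, if $z$ is a direction, this side is parallel to the base. If $z$ is a point and $s_k$ is a step of $\sigma_j$, then $z$ is off the line of $\sigma_j$ and has rank less than $k$. So $z\in Z_j$, and the angle of $\Delta$ at $z$ is less than $\varepsilon$.

The ray leaves $\Delta$, since $h$ decreases along it. It cannot leave through the third side, because $v$ makes an obtuse angle with the outer normal of that side. So it meets $s_k\subset S$ or the base. In the latter case it meets the opaque set $K_{k-1}(p)\subset\{h\le0\}$. Its line then contains a point of $S$ where $h\le0$, and this point lies on the ray.

\medskip
Claims 2 and 3 prove the lemma.
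\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
(a)$\Rightarrow$(b). The polyhedron $f(D)+\R^q_+$ has finitely many faces. So $S$ is the union of the sets of minimizers of finitely many functions $\langle\lambda^j,f\rangle$ with positive $\lambda^j$. Take these functions as new criteria. By scalarization, the new weakly efficient solution set is $S$.

(b)$\Rightarrow$(c). In view of Lemma~\ref{lem:luan}, only the cone property needs proof. A point outside $D$ lies on the boundary of a half-plane that misses $D$. Let $x\in D\setminus S$, and write each $f_i$ on $D$ as a maximum of affine functions. Let $\Gamma(x)$ be the open cone of directions along which all the affine functions active at $x$ increase strictly. If $y\in D$ improves all criteria strictly, then $x-y\in\Gamma(x)$. So $\Gamma(x)\ne\emptyset$. Every feasible point of $x+\Gamma(x)$ is strictly worse than $x$ in all criteria, hence $x+\Gamma(x)$ misses $S$. Only finitely many cones $\Gamma(x)$ occur, so one angle $\alpha$ serves for all $x$.

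(c)$\Rightarrow$(a), (b). If $S$ lies in a line, it is a polyhedron, and we take $D=S$ and $f=0$. Otherwise, write $S=T_1\cup\dots\cup T_m$ with nonempty polyhedra $T_j$, and let $D$ be the closed convex hull of $S$. Let $\alpha$ be the angle in the cone property. Apply Lemma~\ref{lem:key} to $T_j$ with $\varepsilon=\alpha/4$ to get $g_j$. Choose $c>0$ such that $\|\xi\|\sin(\alpha/4)\ge2c$ for each of the finitely many nonzero gradients $\xi$ of the $g_j$. Let $e_1,e_2,e_3$ be unit vectors with sum zero, and take as criteria
\[
f_{jl}(x)=g_j(x)+c\langle e_l,x\rangle\qquad(j=1,\dots,m;\ l=1,2,3).
\]

Let $x\in T_j$, and let $y\in D$ satisfy $f_{jl}(y)\le f_{jl}(x)$ for all $l$. Since $g_j(y)\ge0=g_j(x)$, we get $\langle e_l,y-x\rangle\le0$ for all $l$, so $y=x$. Thus $S\subset\Sol$.

Now let $x\in D$ be $\alpha$-visible, and let $r$ be a corresponding unit vector. As $S$ is closed, every $x'$ near $x$ lies outside $S$, and $x'+C(r,3\alpha/4)$ misses $S$. Suppose that Lemma~\ref{lem:key} applies to $g_j$ at such an $x'$. Then the cones $C(r,3\alpha/4)$ and $C(-\nabla g_j(x'),\frac\pi2-\frac\alpha2)$ are disjoint. So the angle between $r$ and $\nabla g_j(x')$ is at most $\frac\pi2-\frac\alpha4$. Consequently, $g_j$ has slope at least $2c$ along $r$ on each of its two-dimensional pieces that contains $x$.

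Moreover, $x-tr\in D$ for small $t>0$. This needs proof only when $x$ is a boundary point of $D$. The vertices of $D$ belong to $S$, so $x$ is then in the relative interior of an edge. By Claim 1 above, $D$ is opaque, so every ray from $x$ that enters ${\rm int}\,D$ meets $S$. Hence $C(r,\alpha)$ contains no inward direction, and $-r$ points into ${\rm int}\,D$.

It follows that $f_{jl}(x-tr)\le f_{jl}(x)-ct$ for all $j,l$ and small $t>0$. So no $\alpha$-visible point is weakly efficient, and $\Solw\subset S$.
\end{proof}

The construction also shows what can be inferred from a connected set of solutions when the convex criteria are unknown. They need not be piecewise linear here.

\begin{corollary}
Let $A\subset\R^2$ be nonempty, compact and connected, and let $x\notin A$. The following are equivalent:
\begin{description}
\item{\rm (a)} every ray from $x$ meets $A$;
\item{\rm (b)} whenever all points of $A$ are weakly efficient for finitely many convex functions on a convex subset of $\R^2$, so is $x$.
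\end{description}
\end{corollary}
\begin{proof}
Under (a), $x$ lies in $\conv A$ and is feasible. If a point $y$ improved strictly on $x$, then by convexity it would improve strictly on every feasible point of the ray from $x$ away from $y$. One of these points is in $A$, a contradiction.

Suppose that a ray from $x$ misses $A$. Let $S$ be the union of the squares of a fine grid that meet $A$. Then $S$ is connected, and $x$ is $\alpha$-visible for some $\alpha$. The last part of the preceding proof gives a problem with $S\subset\Sol$ and $x\notin\Solw$.
\end{proof}

\begin{remark}
For a list of rational polyhedra, condition (c) of Theorem~\ref{thm:plane} can be tested in polynomial time. Connectedness is read from the intersection graph. The cone property is a first-order sentence over $\R$ with a fixed number of variables, so \cite{Renegar} applies.
\end{remark}

\begin{remark}
The rapidly growing costs in Lemma~\ref{lem:key} are the standard way of producing a placing triangulation \cite[Section~4.3]{DRS}. The rapidly growing slopes of the next section are in the spirit of Afriat's construction of utility functions \cite{Afriat}.
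\end{remark}

\section{Solution Sets in the Bicriteria Case}
We return to an arbitrary space $X$.

\begin{definition}\label{def:chain}
Let $G_1,\dots,G_m$ be nonempty gpcs whose \textit{junctions} $F_k=G_k\cap G_{k+1}$, $1\le k<m$, are nonempty. A continuous affine function $h$ is a \textit{cut at $F_k$} if
\begin{description}
\item{\rm (i)} $h=0$ on $F_k$, $h<0$ on $(G_1\cup\dots\cup G_k)\setminus F_k$, and $h>0$ on $(G_{k+1}\cup\dots\cup G_m)\setminus F_k$;
\item{\rm (ii)} every recession direction of any $G_j$ along which $h$ is constant is a recession direction of $F_k$.
\end{description}
The sequence is a \textit{separated chain} if every junction has a cut and if, for $1<k<m$, there are cuts $u_k$ at $F_{k-1}$ and $v_k$ at $F_k$ such that
\begin{equation}\label{par}
u_k-v_k=1\quad\text{on } G_k.
\end{equation}
\end{definition}

Condition (ii) is void for polytopes. Condition \eqref{par} says that the two hyperplanes have parallel traces on the affine hull of $G_k$. The hyperplanes themselves need not be parallel.

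\begin{theorem}\label{thm:two}
A nonempty set $S\subset X$ is the efficient solution set of a convex problem with two criteria if and only if it is the union of a separated chain.
\end{theorem}

\begin{proof}
\textit{Necessity.} By Lemma~\ref{lem:red} we may assume $\dim X<\infty$, since cuts can be composed with $\Pi$. If the efficient points of $f(D)+\R^2_+$ form a single point or a single edge, then $S$ is a polyhedron and we take $m=1$.

Otherwise they form consecutive edges $E_1,\dots,E_m$, along which the first coordinate increases strictly and the second decreases strictly. Let $(a_k,b_k)$ be the common vertex of $E_k$ and $E_{k+1}$. The set $G_k=D\cap f^{-1}(E_k)$ consists of the minimizers on $D$ of $w_kf_1+f_2$, for some $w_k>0$. So it is a polyhedron, and both criteria are affine on it. Let $c_k$ be the minimum value.

Extend the criteria by $+\infty$ outside $D$. At a point of $G_k$, the polyhedral sum rule \cite[Theorem~23.8]{Rock} gives subgradients $\xi_1,\xi_2$ of $f_1,f_2$ with $w_k\xi_1+\xi_2=0$. Hence there is an affine function $\ell_k$ such that
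\begin{equation}\label{sand}
(c_k-f_2)/w_k\le\ell_k\le f_1\quad\text{on } D.
\end{equation}
On $G_k$ we have $\ell_k=f_1$. At the other points of earlier pieces, $\ell_k\le f_1<a_{k-1}$. At the other points of later pieces, $\ell_k>(c_k-b_k)/w_k=a_k$. So $\ell_k-a_{k-1}$ satisfies (i) at $F_{k-1}$ when $k>1$, and $\ell_k-a_k$ satisfies (i) at $F_k$ when $k<m$.

Suppose that $\ell_k$ is constant on a ray in some $G_j$. By \eqref{sand}, both criteria are bounded below on this ray. Its image lies in $E_j$, so $f$ is constant on it. All nonempty sets $\{x\in D\mid f(x)\le y\}$ have the same recession cone, and every junction is such a set. This proves (ii). Dividing both cuts by $a_k-a_{k-1}$ gives \eqref{par}.

\medskip
\textit{Sufficiency.} If $m=1$, take $D=S$ and $f=0$. Let $m\ge2$, and choose a cut $h_k$ at each $F_k$. By (i) and \eqref{par}, the junctions are pairwise disjoint, and $G_j\cap G_k=\emptyset$ for $|j-k|\ge2$.

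The set $F_k$ is the face of both $G_k$ and $G_{k+1}$ on which a cut at $F_k$ vanishes. So all pieces have the same lineality space $X_0$. By \eqref{par}, all junctions have the same recession cone $R$. Lemma~\ref{lem:rep} gives a finite-dimensional $X_1$ with $X_0\cap X_1=\{0\}$ and $G_k=X_0+(G_k\cap X_1)$ for all $k$. Thus we may again assume $\dim X<\infty$.

Define a continuous function $\varphi$ on $S$ by
\[
\varphi=h_1+1\ \text{ on }G_1,\qquad \varphi=u_k+k-1\ \text{ on }G_k\ (1<k<m),\qquad \varphi=h_{m-1}+m-1\ \text{ on }G_m.
\]
Then $\varphi^{-1}(k)=F_k$, and the pieces are the preimages of $(-\infty,1],[1,2],\dots,[m-1,\infty)$. Along directions of $R$, the function $\varphi$ and all cuts are constant. A recession direction of $G_k$ outside $R$ occurs only for $k=1$ or $k=m$. By (i) and (ii), $\varphi$ and all cuts decrease strictly along it if $k=1$, and increase strictly along it if $k=m$.

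\claim{1}{The real line can be divided into consecutive closed intervals $I_1,\dots,I_N$ such that each $S_j=\varphi^{-1}(I_j)$ is a nonempty polyhedron and has an affine function $\ell_j$ with the following properties:
\begin{description}
\item{\rm (1)} $\ell_j=\varphi$ on $S_j$;
\item{\rm (2)} if $x\in S$ and $\varphi(x)$ lies strictly to the left, or to the right, of $I_j$, then so does $\ell_j(x)$;
\item{\rm (3)} along each recession direction of each $G_k$, the slopes of $\ell_j$ and $\varphi$ have the same sign.
\end{description}}
For $(-\infty,1]$ use $h_1+1$, and for $[m-1,\infty)$ use $h_{m-1}+m-1$. Let $1<k<m$, and fix generators of the pieces. Choose $\delta>0$, with $1/\delta$ an integer, such that $u_k>\delta$ and $v_k>\delta$ at all generating points of $G_{k+1},\dots,G_m$ outside $F_k$. For $t=0,\delta,\dots,1-\delta$, put
\[
I=[k-1+t,\,k-1+t+\delta],\qquad h=(1-t)u_k+tv_k,\qquad \ell=h+k-1+t.
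\]
Property (3) follows from the preceding paragraph, and $\ell=\varphi$ on $G_k$ by \eqref{par}. At the other points of earlier pieces, $h<0$. On $F_k$ we have $h=1-t\ge\delta$. At the remaining generating points of later pieces $h>\delta$, and $h$ increases strictly along their generating directions outside $R$. So $h>\delta$ on the later pieces outside $F_k$. This gives (1) and (2).

\medskip
Let $M>1$. Let $\theta_1,\theta_2:\R\to\R$ be continuous functions with slopes $M^j$ and $-M^{-j}$ on $I_j$. Denote by $A_{ij}$ the affine function that agrees with $\theta_i$ on $I_j$. Choose generators of all the $S_j$, and let $D$ be the set they generate. For $i=1,2$, give a generating point $y$ the cost $\theta_i(\varphi(y))$. Give a generating direction of $S_j$ the slope of $\theta_i\circ\varphi$ along it in $S_j$ as its cost. Let $f_i$ be the envelope of these costs.

\claim{2}{If $M$ is large, then $f_i\ge A_{ij}\circ\ell_j$ on $D$, with equality exactly on $S_j$.}
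The cost equals $A_{ij}\circ\ell_j$ at generating points lying in $S_j$, at generating directions of $S_j$, and at directions in $R$. It suffices to show that the cost is strictly larger at all other generators.

Take $i=1$, and let $a<b$ be the ends of $I_j$. If $\varphi(y)<a$, then $\ell_j(y)<a$ by (2), and for large $M$
\[
\theta_1(a)-\theta_1(\varphi(y))\le M^{j-1}(a-\varphi(y))<M^j(a-\ell_j(y)).
\]
If $\varphi(y)>b$, then for large $M$
\[
\theta_1(\varphi(y))-\theta_1(b)\ge M^{j+1}(\varphi(y)-b)>M^j(\ell_j(y)-b).
\]
Let $d\notin R$ be a generating direction of a piece other than $S_j$. That piece is $S_1$ or $S_N$. In the first case $j>1$, both slopes are negative by (3), and $M\varphi(d)>M^j\ell_j(d)$ for large $M$. In the second case $j<N$, and $M^N\varphi(d)>M^j\ell_j(d)$ for large $M$. The case $i=2$ follows by reversing the real line.

\claim{3}{The efficient solution set of $(f_1,f_2)$ on $D$ is $S$.}
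The function $M^{-j}A_{1j}+M^jA_{2j}$ is constant. By Claim 2, $M^{-j}f_1+M^jf_2$ attains its minimum on $D$ exactly on $S_j$. So $S\subset\Sol$.

Let $x\in D\setminus S$. By \eqref{env}, $f_1(x)$ is a convex combination of values of $f_1$ on $S$, plus a nonnegative combination of slopes of $f_1$ along rays in $S$. Therefore it belongs to the interval $f_1(S)$. Choose $j$ and $y\in S_j$ with $f_1(y)=f_1(x)$. Since $x\notin S_j$, we get $f_2(y)<f_2(x)$. So $x$ is not efficient.
\end{proof}

Call a broken line $[x_0,x_1,\dots,x_m]$ \textit{separated} if, for $0<k<m$, a closed hyperplane through $x_k$ has $x_0,\dots,x_{k-1}$ strictly on one side and $x_{k+1},\dots,x_m$ strictly on the other. In finite dimensions this amounts to $m-1$ systems of linear inequalities. The segments of such a line form a separated chain, because \eqref{par} is obtained on a segment by scaling the two cuts.

\begin{theorem}\label{thm:lines}
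{\rm (a)} In a convex problem with any number of criteria, any two distinct points of $\Sol$ are joined by a separated broken line in $\Sol$. The same holds for $\Solw$.

{\rm (b)} Let $S$ be a broken line without self-intersections, no two consecutive segments of which are collinear. Then $S$ is the efficient solution set of a convex problem if and only if it is separated. In that case two criteria suffice.
\end{theorem}

\begin{proof}
(a) Let $S$ be the solution set in question, and let $x\ne x'$ belong to $S$. Restrict the problem to the span of $x$, $x'$ and the space $X_1$ of Lemma~\ref{lem:red}. This does not change $f(D)$, and hyperplanes extend by the Hahn--Banach theorem. So assume $X=\R^n$.

Let $g$ and $g'$ be scalarizations minimized at $x$ and $x'$, written as maxima of affine functions. The minimizers on $D$ of any convex combination of $g$ and $g'$ lie in $S$. Hence, for $z\in D\setminus S$, the polyhedron
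\[
\Gamma(z)=\conv\big(\partial g(z)\cup\partial g'(z)\big)+N_D(z)
\]
does not contain $0$. Here $N_D(z)$ is the normal cone. Only finitely many such polyhedra occur, so they all miss a cube $[-c,c]^n$ with $c>0$.

Consider the two criteria $g+c\|\cdot-x\|_1$ and $g'+c\|\cdot-x'\|_1$ on $D$. If $z$ is efficient for them, then $\Gamma(z)$ meets the cube, so $z\in S$. The points $x$ and $x'$ are the unique minimizers of the two criteria. In the chain constructed in the proof of Theorem~\ref{thm:two}, they therefore lie in $G_1$ and $G_m$, and in no junction. Choose $x_k\in F_k$. Then $[x,x_1,\dots,x_{m-1},x']$ is separated and lies in $S$.

(b) Sufficiency follows from Theorem~\ref{thm:two}. For necessity, join the ends of $S$ by a separated broken line in $S$. This line is an arc, so it equals $S$, and every corner of $S$ is one of its vertices. Hence $S$ is separated.
\end{proof}

Since every separated broken line is a solution set, no smaller class of broken lines can serve in (a).

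\begin{example}\label{ex}
For $t<1$, let $S_t=[x_0,x_1,x_2,x_3]\subset\R^2$, where
\[
x_0=(1,0),\qquad x_1=(0,0),\qquad x_2=(1,1),\qquad x_3=(2,t).
\]
If $t>0$, then $\eta-t\xi/4$ is a cut at $x_1$, and $\xi+\eta-2$ is a cut at $x_2$, in coordinates $(\xi,\eta)$. So $S_t$ is the efficient solution set of a convex problem with two criteria. If $t\le0$, then $(2-t)x_0=x_3-tx_2$, which excludes a cut at $x_1$. So $S_t$ is not the efficient solution set of any convex problem.

Every point outside $S_0$ is the origin of a ray that misses $S_0$. Thus the uniformity of the angle in Theorem~\ref{thm:plane} cannot be dropped. Placed in $\R^3$, the set $S_0$ has the exterior cone property and is still not a solution set. So Theorem~\ref{thm:plane} does not extend to three variables.
\end{example}

\section{Solution Sets in the General Case}

\begin{theorem}\label{thm:hard}
Fix $q\ge3$. Given $d$ and finitely many polytopes in $\R^d$, each as the convex hull of rational points, it is NP-hard to decide whether their union is the efficient solution set of a convex problem on $\R^d$ with $q$ criteria. The same holds for an unrestricted number of criteria, and for weakly efficient solution sets.
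\end{theorem}

We need a lemma that lifts planar problems. It is a polyhedral relative of results on inverse parametric programming such as \cite{BDN}.

\begin{lemma}\label{lem:lift}
Let $\pi:\R^d\to\R^2$ be linear and onto. Let $S$ be a finite union of nonempty polytopes $T$, each satisfying $T=S\cap\pi^{-1}(\pi(T))$. There is a polyhedral function $P$ on $\R^d$, bounded below on each fibre of $\pi$, whose set of minimizers on $\pi^{-1}(z)$ is $S\cap\pi^{-1}(z)$ for every $z\in\pi(S)$.
\end{lemma}
\begin{proof}
Choose finitely many affine functions $h_l$ on $\R^2$ such that each $\pi(T)$ is defined by some of the inequalities $h_l\ge0$. Put $\psi=\sum_l|h_l|$. For $z\in\pi(S)$, put
\[
A_z=\sum_l{\rm sign}(h_l(z))\,h_l,\qquad C_z=\{A_z=\psi\},\qquad T_z=S\cap\pi^{-1}(C_z).
\]
Only finitely many such triples occur, and $A_z\le\psi$. If $z\in\pi(T)$, then $z\in C_z\subset\pi(T)$, so $T_z=T\cap\pi^{-1}(C_z)$ is a polytope. Using the maximum norm, define
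\[
P(x)=\max_z\big\{{\rm dist}(x,T_z)+MA_z(\pi x)\big\}.
\]
A vertex $x$ of $T_{z'}$ either lies in $T_z$ or satisfies $A_z(\pi x)<\psi(\pi x)$. So for large $M$ we have $P\le M\psi\circ\pi$ at all these vertices. As $\psi\circ\pi$ is affine on each $T_{z'}$, the inequality holds on $S$. On the other hand, $P(x)\ge{\rm dist}(x,T_z)+M\psi(z)$ whenever $\pi x=z\in\pi(S)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from 3-SAT \cite{GJ}. Take a formula with $n$ variables and at least one clause, each clause involving three distinct variables. Put $d=4n+2$, and name the standard basis vectors of $\R^d$ as
\[
a,\qquad p_0,\dots,p_n,\qquad m_i,\ e_i^0,\ e_i^1\quad(i=1,\dots,n).
\]
Let $E_i^\nu=[m_i,e_i^\nu]$ for $\nu=0,1$. Let $Q_i$ be the union of the four triangles $\conv(\{p\}\cup E_i^\nu)$ with $p\in\{p_{i-1},p_i\}$. If a clause $\gamma$ is false exactly when the variables $i,j,k$ take the values $\nu_i,\nu_j,\nu_k$, put
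\[
Z_\gamma=\tfrac14\big(a+E_i^{\nu_i}+E_j^{\nu_j}+E_k^{\nu_k}\big).
\]
Let $G$ be the convex hull of $p_n$ and all the $Z_\gamma$, and let
\[
S=[a,p_0]\cup Q_1\cup\dots\cup Q_n\cup G.
\]
This set is computed in polynomial time. Each point of $G\setminus\{p_n\}$ has a positive $a$-coordinate and a positive coordinate at some $m_i$ or $e_i^\nu$. So $G$ meets the other pieces only at $p_n$, and $[a,p_n]\not\subset S$.

\claim{1}{If $S$ equals $\Sol$ or $\Solw$ for a convex problem, then the formula is satisfiable.}
Let $g$ be a scalarization minimized at $a$, with positive weights in the case of $\Sol$. Its minimizers form a convex subset of $S$, so $g(a)<g(p_n)$. For any $t$, the set $S_t=\{x\in S\mid g(x)\le t\}$ is the solution set of the same criteria on $\{x\in D\mid g(x)\le t\}$. By Lemma~\ref{lem:luan}, it is connected by line segments.

Take a broken line from $a$ to $p_n$ in $S_{g(p_n)}$. The set $E_i^0\cup E_i^1$ separates $a$ from $p_n$ in $S$. So for each $i$ the line contains a point $w_i\in E_i^{\nu_i}$ for some $\nu_i$. Suppose that the assignment $(\nu_i)$ falsifies a clause $\gamma$ in the variables $i,j,k$. Then
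\[
z=\tfrac14(a+w_i+w_j+w_k)\in Z_\gamma\subset G,\qquad g(z)<g(p_n).
\]
The connected set $S_{g(z)}$ contains $a$ and $z$ but not $p_n$, which is impossible.

\medskip
Now assume that the formula is satisfiable. After exchanging some $e_i^0$ with $e_i^1$, we may suppose that the zero assignment satisfies it. Then every $Z_\gamma$ involves some $E_i^1$. Define a linear map $\pi$ onto the $(\xi,\eta)$-plane by
\begin{gather*}
\pi a=(8n,-\tfrac12),\qquad \pi p_i=(2i,0),\\
\pi e_i^0=(2i-1,0),\qquad \pi m_i=(2i-1,1),\qquad \pi e_i^1=(2i-1,2).
\end{gather*}
It maps $Q_i$ bijectively onto the triangle with vertices $(2i-2,0)$, $(2i,0)$ and $(2i-1,2)$. On $\pi(Z_\gamma)$ we have $2n<\xi<8n$ and $\eta\ge\frac18$. Hence the pieces of $S$ satisfy the hypothesis of Lemma~\ref{lem:lift}. Moreover, $\pi(S)=W\cup U$, where
\[
W=\{0\le\xi\le8n,\ \eta=-2\kappa\xi\},\qquad U=\{0\le\xi\le\xi_1,\ L(\xi)\le\eta\le H(\xi)\}.
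\]
Here $\kappa=1/(32n)$ and $\xi_1<8n$. The functions $L$ and $H$ are piecewise linear on $\R$, with $L\le H$ on $[0,\xi_1]$. The function $L$ is convex and nondecreasing, and it vanishes for $\xi\le2n$. Put $\Omega=\{0\le\xi\le8n,\ \eta\ge-2\kappa\xi\}$.

\claim{2}{There are polyhedral functions $g_1,g_2,g_3$ on $\R^2$ and $c>0$ such that:
\begin{description}
\item{\rm (1)} $\max_i\,(g_i(z')-g_i(z))\ge c\|z'-z\|$ for all $z\in\pi(S)$ and $z'\in\Omega$;
\item{\rm (2)} at each $z\in\Omega\setminus\pi(S)$ there is a unit direction, feasible for $\Omega$, along which every $g_i$ has derivative at most $-c$.
\end{description}}
Choose a piecewise linear function $\chi$ on $\R$ such that $\chi+H$ and $\chi-H$ are convex. Then $|\eta-H(\xi)|+\chi(\xi)$ is convex. Let $M_1-2$ be a Lipschitz constant of $\chi+H$. With $M_2$ large, define
\begin{gather*}
V=\max\{0,\ L(\xi)-\eta,\ \xi-\xi_1\},\qquad g_1=\eta+\kappa\xi,\\
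g_{2,3}=|\eta-H(\xi)|+\chi(\xi)\pm M_1\xi+M_2V.
\end{gather*}

To prove (1), write $z'-z=(u,v)$. If $z\in U$, then $g_1$ increases by at least $v-|u|$, and one of $g_2,g_3$ increases by at least $2|u|-v$. The larger of these two numbers is at least a fixed positive multiple of $\|(u,v)\|$.

If $z\in W$, then $v+2\kappa u\ge0$. When also $v+\kappa u/2\ge0$, the function $g_1$ increases by
\[
\tfrac13(v+2\kappa u)+\tfrac23(v+\kappa u/2),
\]
which is again at least a fixed positive multiple of $\|(u,v)\|$. Otherwise $u>0$ and $\kappa u/2<-v\le2\kappa u$. Since $L(\xi)-\eta\ge0$ at $z$, the function $V$ then increases by at least $\min\{-v,u\}\ge\kappa u/2$. For large $M_2$, the function $g_2$ gives (1).

To prove (2), suppose first that $V(z)>0$. Then $\xi>0$, and $\eta>-2\kappa\xi$ because $z\notin W$. So $(-1,\kappa/2)$ is a feasible direction. Along it, $g_1$ and $V$ have derivatives at most $-\kappa/2$, and for large $M_2$ so do $g_2$ and $g_3$. If $V(z)=0$, then $\eta>H(\xi)\ge L(\xi)\ge0$. In this case all three functions have derivative $-1$ along the feasible direction $(0,-1)$.

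\claim{3}{There is a convex problem with three criteria such that $\Sol=\Solw=S$.}
Take $P$ from Lemma~\ref{lem:lift}. The function $\bar P(z)=\min\{P(x)\mid\pi x=z\}$ is finite and polyhedral, hence Lipschitz. Choose $\delta>0$ such that $\delta\bar P$ has a Lipschitz constant less than $c$. Put
\[
D=\pi^{-1}(\Omega),\qquad f_i=g_i\circ\pi+\delta P\quad(i=1,2,3).
\]
A weakly efficient point $x$ must minimize $P$ on its fibre, and (2) forces $\pi x\in\pi(S)$. So $x\in S$. Conversely, let $x\in S$, and let $x'\in D$ satisfy $f(x')\le f(x)$. Then
\[
(g_i+\delta\bar P)(\pi x')\le(g_i+\delta\bar P)(\pi x)\qquad(i=1,2,3),
\]
so $\pi x'=\pi x$ by (1). Since $x$ minimizes $P$ on this fibre, $f(x')=f(x)$. Thus $x$ is efficient.

\medskip
Criteria may be repeated, so Claims 1 and 3 prove all assertions of the theorem.
\end{proof}

\begin{remark}
The sets $S$ in this proof are all contractible, and they have the exterior cone property because they lie in a hyperplane. The difficulty comes from their position in space. The theorem leaves open whether the solution sets in a fixed dimension $d\ge3$ admit a simple description.
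\end{remark}

\end{document}
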